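# Information about the Rotation in the Output of the PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) rotates a data matrix by the eigenvectors of its own sample covariance matrix. We ask how much the rotated data reveal about this rotation. Consider $n$ independent zero-mean Gaussian samples of dimension $N$, where $N/n\to\gamma\in(0,1)$ and the population spectrum converges and stays away from zero and infinity. We show that the mutual information between rotation and output, divided by $\log N$, is asymptotically at least an explicit integral $c$ over the Marchenko–Pastur density. This integral is positive unless the limiting population spectrum is a single point. If the population condition number is at most $1+\sqrt{\gamma(1-\gamma)}/12$, the mutual information equals $(c+o(1))\log N$. The same statements hold for the mutual information between the sample eigenvalues and the sample eigenvectors.

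## I. Introduction

Principal component analysis (PCA) decorrelates data by rotating them, and its merits have long been discussed in information-theoretic terms [2]. In practice the rotation is computed from the data. Let the $n\ge N$ columns of $X$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^N$. The system is then

$$\tfrac1nXX^T=W\operatorname{diag}(x)W^T,\qquad Y=W^TX. \tag{1}$$

Geiger and Kubin [1] showed that it destroys the fraction $(N-1)/(2n)$ of the input information if $W$ is discarded. The reason is that $W$ still has a density when $Y$ is given. They remark that this falls short of independence, but their measure is built on information dimension and cannot detect a finite number of bits.

We ask for that number: *how large is $I(W;Y)$?* This is the amount saved on a high-resolution description of the rotation when the decoder already holds the output. It also equals the mutual information between the eigenvalues and the eigenvectors of a Wishart matrix.

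The classical results point to independence. It holds exactly for $\Sigma=I$ [3], and asymptotically for fixed $N$ and simple population eigenvalues [4]. In high dimension, Ledoit and Péché [5] found the mean overlap of sample and population eigenvectors as a function of the eigenvalue. Joint fluctuations are known for finitely many outliers [6]. Monasson and Villamaina [7] used the replica method for a different mutual information, between population and sample eigenvectors. Barbier and Macris [8] argue, for related ensembles, that the eigenvalues carry negligible information at order $N^2$. We know of no earlier result on the order of growth of $I(W;Y)$.

Suppose that $N/n\to\gamma\in(0,1)$ and that the spectrum of $\Sigma$ converges within a compact subset of $(0,\infty)$. We prove

$$\liminf_{N\to\infty}\frac{I(W;Y)}{\log N}\ \ge\ c:=\frac1{4\pi^2\gamma}\int_{\{\rho>0\}}\frac{|f'(t)|}{\rho(t)}\,dt . \tag{2}$$

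Here $\rho$ is the limiting density of the sample eigenvalues and $f$ is the function (4) below. In particular, the information diverges unless the limiting population spectrum is a single point. For condition numbers up to $1+\sqrt{\gamma(1-\gamma)}/12$ we prove that the ratio converges to $c$. Outside this range we prove only the lower bound.

The logarithm comes from the variance of a single eigenvalue, whose order $N^{-2}\log N$ is familiar from Wigner matrices [9], [10]. The proofs borrow three ideas:

- concentration on the orthogonal group at weak coupling [11];
- gaining convexity by freezing distant eigenvalues [12];
- monotonicity of gaps under Dyson Brownian motion [13, Sec. 4.3].

Section II collects known facts. Section III computes the mutual information in a general weakly coupled ensemble. Section IV applies this to nearly white data. Section V shows that every small part of the bulk is weakly coupled, which gives (2).

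## II. Notation and Known Facts

Logarithms are natural. We write $|\cdot|$ for Euclidean and Frobenius norms, lengths and cardinalities, and $\|\cdot\|$ for the operator norm. For a symmetric matrix $A$, $\operatorname{osc}A$ is the difference of its extreme eigenvalues. For a vector $u$ we put $u_{ij}=u_i-u_j$. Constants $C,c_0>0$ do not depend on the dimension.

In (1) we order the eigenvalues increasingly and give the columns of $W$ independent fair signs. Making the first nonzero entry of each column positive would give the same mutual information.

**Proposition 1.** *We have $I(W;Y)=I(x;W)$. With respect to Lebesgue and Haar measure, $(x,W)$ has density proportional to*

$$\prod_{i<j}(x_j-x_i)\,\prod_ix_i^{(n-N-1)/2}\,\exp\Big(-\frac n2\sum_ix_i(W^T\Sigma^{-1}W)_{ii}\Big). \tag{3}$$

*Proof.* Formula (3) is the Wishart density in spectral coordinates [3]. Write $Y=\sqrt n\operatorname{diag}(x)^{1/2}R$, where $R$ has orthonormal rows. Multiplying $X$ on the right by an orthogonal matrix preserves its law and leaves $(x,W)$ unchanged. Hence $R$ is uniform and independent of $(x,W)$. Finally, $Y$ and $(x,R)$ determine each other. ∎

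**Standing assumptions for the PCA.** We assume that $N/n\to\gamma\in(0,1)$, that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and that their empirical distribution tends to $\nu$.

The empirical distribution of $x$ then tends almost surely to the generalized Marchenko–Pastur law. Its density $\rho$ is continuous, and analytic on $\mathcal U=\{\rho>0\}$ [14]. With $s(z)=\int\rho(t)(t-z)^{-1}dt$, the function $\underline s=\gamma s-(1-\gamma)/z$ solves

$$Z(\underline s(z))=z,\qquad Z(w)=-\frac1w+\gamma\int\frac{d\nu(\sigma)}{w+1/\sigma}.$$

The function in (2) is

$$f(t)=\frac{1-\gamma}{t}+2\gamma\ \mathrm{p.v.}\!\int\frac{\rho(y)}{t-y}\,dy . \tag{4}$$

It appears in [5] as the limiting mean of $(W^T\Sigma^{-1}W)_{ii}$ at $x_i=t$.

**Definition 1 (Rigidity).** Let $\rho$ be a probability density that is smooth and positive on an open set $\mathcal U$ and zero elsewhere. Ordered random vectors $x\in\mathbb R^K$, $K\to\infty$, are *rigid around $\rho$* if there are deterministic points $\xi_1\le\dots\le\xi_K$ with the following properties. Their empirical distribution tends to $\rho$. For every compact $\mathcal U'\subset\mathcal U$ and all $\eta,k>0$, uniformly over $\xi_i\in\mathcal U'$,

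$$K\rho(\xi_i)(\xi_{i+1}-\xi_i)\to1,\qquad \Pr(|x_i-\xi_i|>K^{\eta-1})=O(K^{-k}).$$

**Lemma 1.** *The sample eigenvalues are rigid around $\rho$.*

*Proof.* We may take $\Sigma$ diagonal, so that $X$ has independent entries with comparable variances. Let $\xi_i$ be the quantiles of the Marchenko–Pastur density $\rho_N$ belonging to $\Sigma$ and $N/n$. The probability bound is the bulk rigidity theorem of [15], which applies wherever $\xi_i$ and $\rho_N(\xi_i)$ are bounded away from zero. For $t\in\mathcal U$, $\underline s(t)$ is the unique root of $Z=t$ in the upper half-plane, and it is simple [14]. Hence $\rho_N\to\rho$ locally uniformly on $\mathcal U$, which gives the spacing condition. ∎

## III. Mutual Information in a Weakly Coupled Ensemble

Let $x_1<\dots<x_K$ lie in an open interval $J_K$, and let $O\in SO(K)$. Suppose their joint density is proportional to

$$\prod_{i<j}(x_j-x_i)\,\exp\Big(-K\sum_iV_K(x_i)+K\sum_ix_iB_{ii}\Big),\qquad B=O^TA_KO, \tag{5}$$

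where $V_K$ is smooth and $A_K$ is symmetric. Column signs do not affect (5), so the full orthogonal group gives the same mutual information. Let $J_K$ converge to a bounded open interval $J$, and assume the following as $K\to\infty$.

- **(A1)** The vector $x$ is rigid around a density $\rho$, with $\mathcal U\subset J$.
- **(A2)** $V_K''\ge a>0$ on $J_K$. Moreover $V_K'\to V'$ and $V_K''\to V''$ locally uniformly on $\mathcal U$, for a smooth $V$.
- **(A3)** $\|A_K\|$ is bounded and $\operatorname{osc}A_K\le\theta$, where $\theta^2<a\,(\frac14-\theta|J|)$.

**Theorem 1.** *Assume (A1)–(A3), and put $\phi(t)=V'(t)-\mathrm{p.v.}\int\rho(y)(t-y)^{-1}dy$. Then $\phi'\ge0$ on $\mathcal U$, and*

$$\lim_{K\to\infty}\frac{I(x;O)}{\log K}=\frac1{2\pi^2}\int_{\mathcal U}\frac{\phi'(t)}{\rho(t)}\,dt<\infty .$$

The proof occupies the rest of this section. Throughout, $K$ is large.

### A. The rotation given the eigenvalues

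Put $q_i=B_{ii}$. For $y\in J_K^K$, let $Q_y$ be the law on $SO(K)$ with density $\exp(K\langle y,q\rangle-\psi(y))$. Then $Q_x$ is the law of $O$ given $x$. The normalizer $\psi$ is symmetric in its arguments. With $m(y)=\mathbb E_yq$,

$$\nabla\psi=Km,\qquad \nabla^2\psi=K^2\operatorname{Cov}_y(q).$$

Fix $r$ with $\theta^2/a<r<\frac14-\theta|J|$.

**Lemma 2.** *For $y\in J_K^K$, smooth $F$, and laws $P$ with a smooth positive density,*

$$\operatorname{Var}_yF\le\frac{\mathbb E_y|\nabla F|^2}{rK},\qquad D(P\|Q_y)\le\frac1{2rK}\int\Big|\nabla\log\frac{dP}{dQ_y}\Big|^2dP. \tag{6}$$

*Moreover $0\preceq\nabla^2\psi(y)\preceq K\theta^2/r$, and for $i\ne j$,*

$$m_i-m_j=\kappa_{ij}\,y_{ij},\qquad \kappa_{ij}:=2K\,\mathbb E_yB_{ij}^2\le C. \tag{7}$$

*Proof.* In the Frobenius metric, $SO(K)$ has Ricci curvature $(K-2)/4$. Along the geodesic $Oe^{t\Omega}$, the second derivative of $\langle y,q\rangle$ is $\operatorname{tr}([\Omega,\operatorname{diag}y][B,\Omega])$. Its modulus is at most $|J_K|\theta|\Omega|^2$. The Bakry–Émery criterion [13, Sec. 4.4] gives (6).

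For symmetric $M$ we have

$$|\nabla\operatorname{tr}(MB)|=|[M,B]|\le\theta|M|. \tag{8}$$

Together with (6), this bounds $\nabla^2\psi$. It also bounds $\kappa_{ij}$, since $\mathbb E_yB_{ij}=0$ by sign symmetry.

Under a rotation of columns $i$ and $j$, the derivative of $B_{ij}$ is $q_j-q_i$, and that of $\langle y,q\rangle$ is $2y_{ij}B_{ij}$. The derivative of $B_{ij}e^{K\langle y,q\rangle}$ has Haar integral zero, which is the identity in (7). ∎

### B. Fluctuations of the eigenvalues

The law $\mu$ of $x$ has density proportional to $e^{-\Phi}$, where

$$\Phi=U-\sum_{i<j}\log(x_j-x_i),\qquad U=K\sum_iV_K(x_i)-\psi .$$

The function $U$ is symmetric on the cube $J_K^K$, and $\nabla^2U\succeq c_0K$ by Lemma 2. So $\mu$ is log-concave. The Brascamp–Lieb inequality [16] gives

$$\operatorname{Var}\langle u,x\rangle\le\mathbb E\sup_w\frac{\langle u,w\rangle^2}{\mathcal L_x(w)+c_0K|w|^2},\qquad \mathcal L_x(w)=\sum_{i<j}\frac{w_{ij}^2}{x_{ij}^2}. \tag{9}$$

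To use (9) down to the smallest scales we need to control the gaps $g_i=x_{i+1}-x_i$.

**Lemma 3.** $\sum_i\mathbb Eg_i^{5/2}\le CK^{-3/2}$.

*Proof.* See Appendix A. ∎

Consider disjoint index intervals $T$. Suppose $u$ has zero sum on each of them and vanishes elsewhere, and let $u_T$ be its restriction to $T$. Then

$$\langle u_T,w\rangle^2\le\frac{|u_T|^2}{|T|}\sum_{i<j\in T}w_{ij}^2,\qquad \max_{i,j\in T}x_{ij}^2\le|T|\sum_{i,i+1\in T}g_i^2 .$$

Put $G_T=\sum_{i,i+1\in T}\mathbb Eg_i^2$. Cauchy–Schwarz in (9), and Hölder's inequality with Lemma 3, give

$$\operatorname{Var}\langle u,x\rangle\le\sum_T|u_T|^2G_T,\qquad \sum_TG_T\le\frac CK\Big(\sum_T\frac{|T|}K\Big)^{1/5}. \tag{10}$$

Bisect $\{1,\dots,K\}$ repeatedly into halves whose sizes differ by at most one. The intervals obtained after $\ell$ steps are the *blocks of level $\ell$*. For a block with $|T|\ge2$, let $v_T$ be the unit vector supported on $T$ that has zero sum, is constant on each half, and is positive on the right half. Together with the normalized constant vector, the $v_T$ form an orthonormal basis.

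Write $\bar x=\mathbb Ex$ and $\delta=x-\bar x$. By (9) and (10), the constant vector and each level contribute at most $C/K$ to $\mathbb E|\delta|^2$. Moments of norms of log-concave vectors are comparable, so

$$\mathbb E|\delta|^2\le C\,\frac{\log K}K,\qquad \mathbb E|\delta|^4\le C\,\frac{\log^2K}{K^2}. \tag{11}$$

On intermediate levels the variance can be found exactly. We write $\xi_T=\xi_{\min T}$.

**Lemma 4.** *Fix $\eta>0$ and a compact $\mathcal U'\subset\mathcal U$. Uniformly over blocks with $K^\eta\le|T|\le K^{1-\eta}$ and $\xi_T\in\mathcal U'$,*

$$\operatorname{Var}\langle v_T,x\rangle=(1+o(1))\,\frac{|T|\log2}{\pi^2K^2\rho(\xi_T)^2}.$$

*Proof.* See Appendix B. ∎

We also use a Stein-type integration by parts. For $\zeta\in C_c^\infty(\mathcal U)$ write $\zeta_i=\zeta(x_i)$, $\zeta_i'=\zeta'(x_i)$, and

$$S_\zeta=\sum_i(\zeta_i\partial_i\Phi-\zeta_i')=K\sum_i\zeta_i\big(V_K'(x_i)-m_i(x)\big)-\sum_{i<j}\frac{\zeta_{ij}}{x_{ij}}-\sum_i\zeta_i' .$$

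The density of $\mu$ vanishes at collisions, and $\zeta$ vanishes near the ends of $J_K$. So for smooth $F$ with bounded gradient,

$$\mathbb E[FS_\zeta]=\mathbb E\sum_i\zeta_i\,\partial_iF. \tag{12}$$

### C. The Fisher information of the rotation

The matrix $\nabla^2\psi$ is the Fisher information of the family $Q_y$. We show that it is almost diagonal on vectors with small local averages.

Let $\mathcal U'\subset\mathcal U$ be a finite union of compact intervals, and fix a level $\ell$. Call a block $T$ of this level *good* if $J_T=[\xi_{\min T},\xi_{\max T}]$ lies in $\mathcal U'$.

**Lemma 5.** *We have $0\le\phi'\le C$ on $\mathcal U$. Suppose $u$ has zero sum on each good block and vanishes elsewhere. Then, uniformly over $y\in J_K^K$ with $|y-\bar x|\le K^{-1/4}$,*

$$\Big|\frac1K\nabla^2\psi(y)[u,u]-\sum_{T\ \mathrm{good}}\phi'(\xi_T)|u_T|^2\Big|\le\big(C'2^{-\ell/2}+o(1)\big)|u|^2 .$$

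*The constant $C'$ depends on $\mathcal U'$ but not on $\ell$.*

*Proof.* Let $\phi_K$ interpolate the points $(\bar x_i,m_i(\bar x))$ linearly, and extend it by constants. By (7), these functions are nondecreasing and uniformly Lipschitz. They are also uniformly bounded.

Lemma 2 gives $|m(y)-m(\bar x)|\le C|y-\bar x|$, and (11) gives $\mathbb E|\delta|\to0$. Take $F=1$ in (12) and divide by $K^2$. Every subsequential limit $\phi_\infty$ of $\phi_K$ then satisfies

$$\int\zeta\,(V'-\phi_\infty)\,\rho=\frac12\iint\frac{\zeta(t)-\zeta(t')}{t-t'}\rho(t)\rho(t')\,dt\,dt' .$$

Hence $\phi_\infty=\phi$ on $\mathcal U$. This proves the first claim. It also shows that, uniformly for $\xi_i\in\mathcal U'$,

$$y_i=\xi_i+o(1),\qquad m_i(y)=\phi(\xi_i)+o(1). \tag{13}$$

By (7) and the zero sums,

$$\langle u,m(y)\rangle=\sum_T\frac1{|T|}\sum_{i<j\in T}u_{ij}\,y_{ij}\,\kappa_{ij}(y).$$

Differentiating in the direction $u$ gives

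$$\frac1K\nabla^2\psi(y)[u,u]=\sum_T\frac1{|T|}\sum_{i<j\in T}u_{ij}^2\kappa_{ij}+2K^2\operatorname{Cov}_y\big(R,\langle u,q\rangle\big), \tag{14}$$

where $R=\sum_T|T|^{-1}\sum_{i<j\in T}u_{ij}y_{ij}B_{ij}^2$.

Inside a good block, $|y_{ij}|\le C'|T|/K$ and $\sum_{i<j\in T}u_{ij}^2=|T||u_T|^2$. By (6), (8) and (7),

$$\operatorname{Var}_yR\le\frac{C'}{K^3}\sum_T\sum_{i<j\in T}u_{ij}^2\,\mathbb E_yB_{ij}^2\le\frac{C'2^{-\ell}}{K^3}|u|^2 .$$

Since $\operatorname{Var}_y\langle u,q\rangle\le C|u|^2/K$, the last term of (14) has modulus at most $C'2^{-\ell/2}|u|^2$.

Replacing $\kappa_{ij}$ by $\phi'(\xi_T)$ turns the first term of (14) into $\sum_T\phi'(\xi_T)|u_T|^2$. The error is at most

$$2|u|^2\max_T\max_{i\in T}\frac1{|T|}\sum_{j\in T\setminus\{i\}}|\kappa_{ij}-\phi'(\xi_T)| .$$

Fix $\epsilon>0$. If $|\xi_i-\xi_j|\ge\epsilon$, then by (7) and (13), $\kappa_{ij}$ is a difference quotient of $\phi$ on $J_T$, up to $o(1)$. Such a term is at most $C'2^{-\ell}+o(1)$. The other terms are bounded, and they form a fraction at most $C'2^\ell\epsilon$ of the sum. Letting $\epsilon\to0$ completes the proof. ∎

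### D. Proof of Theorem 1

Let $P_O$ be the law of $O$. Then

$$I(x;O)=\mathbb E\,D(Q_x\|Q_{\bar x})-D(P_O\|Q_{\bar x}), \tag{15}$$

and

$$D(Q_x\|Q_{\bar x})=\int_0^1t\,\nabla^2\psi(\bar x+t\delta)[\delta,\delta]\,dt. \tag{16}$$

In particular, Lemma 2 and (11) give $I(x;O)\le C\log K$.

*The second term of (15) is $o(\log K)$.* Put $e=\mathbb E[\delta\mid O]$. Differentiating under the integral and using (8) gives $|\nabla\log(dP_O/dQ_{\bar x})|\le K\theta|e|$. By (6),

$$D(P_O\|Q_{\bar x})\le CK\,\mathbb E|e|^2 .$$

Fix a small $\eta>0$. Let $\Pi$ project onto the vectors with zero sum on each block of level $\lceil\eta\log_2K\rceil$. Counting levels gives

$$\mathbb E|e-\Pi e|^2\le\mathbb E|\delta-\Pi\delta|^2\le C\eta\,\frac{\log K}K .$$

For a unit vector $u$ in the range of $\Pi$, (10) gives $\operatorname{Var}\langle u,x\rangle\le b^2:=CK^{-1-\eta/5}$. Log-concavity then gives $\mathbb E\exp(c_0\langle u,\delta\rangle/b)\le2$. For fixed $O$, apply the Donsker–Varadhan inequality with $u$ parallel to $\Pi e$:

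$$|\Pi e|\le Cb\,\big(1+D(P_{x|O}\|\mu)\big).$$

The divergence has mean $I(x;O)$, so $\mathbb E|\Pi e|\le Cb\log K$. By Hölder's inequality and (11),

$$\mathbb E|\Pi e|^2\le(\mathbb E|\Pi e|)^{2/3}(\mathbb E|\delta|^4)^{1/3}=o(1/K).$$

Letting $\eta\to0$ proves the claim.

*The first term of (15).* Choose $\mathcal U'$ with $\rho$-mass at least $1-\tau$. For large $\ell$, the good blocks miss at most $2\tau K$ indices. Let $\delta'$ be the projection of $\delta$ onto the vectors allowed in Lemma 5. By (10),

$$\mathbb E|\delta-\delta'|^2\le C\,\frac{\ell+1+\tau^{1/5}\log K}{K}.$$

So replacing $[\delta,\delta]$ by $[\delta',\delta']$ in (16) changes the expectation by at most $(C\tau^{1/10}+o(1))\log K$. By (11), the event $|\delta|>K^{-1/4}$ contributes $o(1)$.

For a good block $T$, the quantity $\mathbb E|\delta_T'|^2$ is the sum of $\operatorname{Var}\langle v_{T'},x\rangle$ over the blocks $T'\subseteq T$. By Lemma 4, each level with sizes between $K^\eta$ and $K^{1-\eta}$ contributes

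$$(1+o(1))\frac{\log2}{\pi^2K}\int_{J_T}\frac{dt}{\rho(t)} .$$

The other levels contribute $O(\eta\log K/K)$ in total. There are $\log_2K+O(1)$ levels and $\eta$ is arbitrary, so

$$\mathbb E|\delta_T'|^2=\frac{\log K}{\pi^2K}\Big(\int_{J_T}\frac{dt}{\rho(t)}+o(1)\Big).$$

Lemma 5 now yields

$$\frac{\mathbb E\,D(Q_x\|Q_{\bar x})}{\log K}=\frac1{2\pi^2}\sum_{T\ \mathrm{good}}\phi'(\xi_T)\int_{J_T}\frac{dt}{\rho(t)}+O\big(C'2^{-\ell/2}+\tau^{1/10}\big)+o(1).$$

Let $K\to\infty$, then $\ell\to\infty$, and finally let $\mathcal U'$ increase to $\mathcal U$. The limit is finite because $I(x;O)\le C\log K$. ∎

## IV. PCA with Nearly White Data

The density (3) has the form (5) with $K=N$ and

$$V_N(t)=-\frac{n-N-1}{2N}\log t,\qquad A_N=-\frac n{2N}\Sigma^{-1}.$$

For this choice $\phi=-f/(2\gamma)$, so the constant in Theorem 1 is the $c$ of (2).

**Theorem 2.** *In addition to the standing assumptions, let the condition number of $\Sigma$ be at most $1+\varepsilon$, where $\varepsilon=\sqrt{\gamma(1-\gamma)}/12$. Then $c<\infty$ and*

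$$I(W;Y)=(c+o(1))\log N .$$

*Proof.* Neither side changes when $\Sigma$ is rescaled. Passing to subsequences on which $\|\Sigma\|$ converges, we may assume that $\Sigma^{-1}$ has its spectrum in $[1,1+\varepsilon]$.

Choose an open interval $J$ of length at most $4.2\sqrt\gamma$, with closure in $(0,4)$, that contains

$$\big[(1-\sqrt\gamma)^2/(1+\varepsilon),\ (1+\sqrt\gamma)^2\big].$$

By the bounds on extreme singular values of Gaussian matrices [17], the event $E=\{x\in J^N\}$ fails with exponentially small probability. The chain rule gives

$$I(x;W)=I(1_E;W)+\Pr(E)\,I(x;W\mid E)+\Pr(E^c)\,I(x;W\mid E^c).$$

The first term is at most $\log2$. The law of $W$ given $x$ has divergence at most $Cn\sum_ix_i$ from Haar measure, so the last term tends to zero.

Conditioned on $E$, the ensemble satisfies (A1) by Lemma 1. It satisfies (A2) with $a=(1-\gamma)/(32\gamma)$. For (A3) take $\theta=\frac1{23}\sqrt{(1-\gamma)/\gamma}$. Then $\frac14-\theta|J|>\frac1{15}$, and $\theta^2<a/15$ because $23^2>480$. Theorem 1 and Proposition 1 finish the proof. ∎

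## V. PCA with a General Population Covariance Matrix

For general $\Sigma$, condition (A3) fails. We show that it holds for the eigenvectors that belong to a short interval of the spectrum.

We keep $V_N$, $A_N$ and $\phi=-f/(2\gamma)$ from Section IV, and define $B=W^TA_NW$, $q$, $\psi$ and $Q_x$ accordingly. For an interval $J$, let $T=\{i:\xi_i\in J\}$, and let $B_T$ be the principal submatrix of $B$ indexed by $T$. All dimensions are placed on one probability space.

**Lemma 6.** *For every compact $\mathcal U'\subset\mathcal U$ and $\theta_0>0$ there is $d_0>0$ with the following property. If $J\subset\mathcal U'$ is an interval with $0<|J|\le d_0$, then almost surely $\operatorname{osc}B_T\le\theta_0$ for all large $N$.*

*Proof.* Let $i=\min T$. Then $x_i$ tends almost surely to $\xi=\inf J$. We first show that $q_i$ concentrates at $\phi(\xi)$, by moving the eigenvalue $x_i$.

Let $p$ be the density of $x$, extended symmetrically, and let $e_i$ be the $i$th unit vector. Shifting one coordinate leads to at most $N$ orderings, so

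$$\mathbb E\big[p(x+te_i)/p(x)\big]\le N .$$

Let $t_0>0$ be small, and write $\operatorname{av}$ for the average over $t\in[t_0,2t_0]$. By Markov's inequality and Borel–Cantelli, almost surely $\operatorname{av}\,p(x+te_i)/p(x)\le N^3$ for large $N$. Jensen's inequality gives

$$\operatorname{av}\big[\psi(x+te_i)-\psi(x)\big]\le3\log N+\operatorname{av}\Big[NV_N(x_i+t)-NV_N(x_i)+\sum_{j\ne i}\log\frac{|x_i-x_j|}{|x_i+t-x_j|}\Big].$$

The logarithm of the numerator is upper semicontinuous, and that of the denominator is continuous after averaging. The spectrum is bounded and its empirical distribution converges. Hence the right side is at most

$$N\Big(\operatorname{av}\int_\xi^{\xi+t}\phi+o(1)\Big).$$

Since $\phi'$ is bounded near $\mathcal U'$, some $t\in[t_0,2t_0]$ satisfies

$$\log\mathbb E_x\,e^{Nt(q_i-\phi(\xi))}\le Ct_0^2N .$$

The same holds for some $t\in[-2t_0,-t_0]$. Taking $t_0$ small compared with $\theta_0$, Chernoff's bound gives, almost surely for large $N$,

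$$Q_x\big(|q_i-\phi(\xi)|\ge\theta_0/4\big)\le2e^{-c_1N}. \tag{17}$$

Here $c_1>0$ does not depend on $J$.

Now condition on $x$ and on the span of the columns of $W$ indexed by $T$. A reflection of this span changes $B_T$ by a traceless matrix of rank at most two and bounded norm. It therefore changes $N\langle x,q\rangle$ by at most $CN|J|$. Any two unit vectors are exchanged by a reflection. So the $i$th column has density at least $e^{-CN|J|}$ with respect to the uniform law on the unit sphere of the span.

Suppose that $\operatorname{osc}B_T>\theta_0$, an event determined by the span. Then $B_T$ has an eigenvalue at distance more than $\theta_0/2$ from $\phi(\xi)$. If the $i$th column lies in a cap of radius $c_0\theta_0$ around the corresponding direction, then $|q_i-\phi(\xi)|\ge\theta_0/4$. Since $|T|\le CN|J|$, this has conditional probability at least $e^{-C_2N|J|}$, with $C_2$ independent of $J$. Comparison with (17) gives

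$$Q_x(\operatorname{osc}B_T>\theta_0)\le2e^{(C_2|J|-c_1)N}.$$

Take $d_0=c_1/(2C_2)$ and apply Borel–Cantelli. ∎

**Theorem 3.** *Under the standing assumptions,*

$$\liminf_{N\to\infty}\frac{I(W;Y)}{\log N}\ge c,$$

*also when $c=\infty$. Moreover, $c>0$ unless $\nu$ is a point mass.*

*Proof.* Let $\mathcal U'\subset\mathcal U$ be a finite union of compact intervals, and put $\theta_0=\frac1{11}\min_{\mathcal U'}\rho$. Partition $\mathcal U'$ into short intervals $J_b$, with index sets $T_b$. Choose them so short that Lemma 6 applies, and that the adjacent interval of equal length has more than half the $\rho$-mass of $J_b$.

Let $\mathcal F$ consist of the spans of the column groups $T_b$ of $W$, together with the remaining columns. Let $O_b$ express group $b$ in an $\mathcal F$-measurable orthonormal basis of its span. The chain rule gives

$$I(x;W)\ge\sum_bI(x;O_b\mid\mathcal F,O_{<b})\ge\sum_bI\big(x_{T_b};O_b\mid\mathcal F,O_{<b},x_{T_b^c}\big). \tag{18}$$

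Fix $b$, and write $J=J_b$, $T=T_b$, $K=|T|$ and $w=\int_J\rho$. By (3), the conditional law of $(x_T,O_b)$ has the form (5) on the interval between the two neighbouring eigenvalues. Its potential is

$$\tilde V_K(t)=\frac NKV_N(t)-\frac1K\sum_{j\notin T}\log|t-x_j|,$$

and its matrix $\tilde A_K$ is conjugate to $(N/K)B_T$. The hypotheses of Theorem 1 hold for almost every sequence of conditioning variables:

- (A1) holds with density $\rho/w$ on $J$. Indeed, Markov's inequality and Borel–Cantelli transfer the bounds of Lemma 1 to the conditional laws.
- (A2) holds with $a=1/(9|J|^2)$, because at least $K/2$ frozen eigenvalues lie within $2|J|+o(1)$ of every point of the interval. The derivatives converge because the empirical distribution does.
- (A3) holds with $\theta=1/(10|J|)$, by Lemma 6 and the inequality $\frac1{100}<\frac19(\frac14-\frac1{10})$.

For this ensemble the function in Theorem 1 is $\phi/w$. Thus $\phi'\ge0$ on $J$, and the conditional information divided by $\log N$ tends almost surely to $(2\pi^2)^{-1}\int_J\phi'/\rho$. Apply Fatou's lemma in (18) and let $\mathcal U'$ increase to $\mathcal U$. This proves the lower bound.

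Now suppose $c=0$. Then $f$ equals a constant $f_0$ on some interval in $\mathcal U$. By (4), the complex conjugate of $\underline s(t)$ equals $-f_0-\gamma s(t)$ there. Hence

$$Z(-f_0-\gamma s(z))=z$$

on that interval, and by analytic continuation on the upper half-plane. Multiply by $-\gamma s(z)$, which is asymptotic to $\gamma/z$, and let $z\to i\infty$. Dominated convergence gives

$$\gamma\,\nu(\{\sigma:1/\sigma=f_0\})-1_{\{f_0=0\}}=\gamma .$$

So $\nu$ is a point mass. ∎

## VI. Discussion

The proof explains the form of $c$. An eigenvalue near $t$ contributes a variance of about $\log N/(\pi N\rho(t))^2$. The eigenvectors respond to its displacement with Fisher information about $N|f'(t)|/(2\gamma)$. Half the product, summed over the spectrum, is $c\log N$. All dyadic scales between the eigenvalue spacing and the width of the spectrum contribute about equally.

Some restriction on $\Sigma$ is necessary in Theorem 2. If $\nu$ has two atoms, their ratio can be tuned so that two components of the support of $\rho$ just touch at a point $t_0$; see [18] for such cusps. There $Z'=Z''=0\ne Z'''$, so $\underline s$ has a cube-root singularity. Then $\rho$ has order $|t-t_0|^{1/3}$ and $|f'|$ has order $|t-t_0|^{-2/3}$. Hence $c=\infty$, and Theorem 3 gives $I(W;Y)/\log N\to\infty$ although the condition number is bounded.

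We expect the lower bound to be sharp away from such transitions, but we have not proved this.

**Conjecture 1.** *Suppose $\mathcal U$ consists of finitely many separated intervals with square-root edges, and the spectrum of $\Sigma$ tends to the support of $\nu$ in Hausdorff distance. Then $I(W;Y)/\log N\to c$.*

A proof along our lines would need a version of Lemma 6 at the edges and a bound $o(\log N)$ on the terms dropped in (18).

## VII. Conclusion

For Gaussian data under our standing assumptions, the PCA output contains an unbounded amount of information about its rotation whenever the limiting population spectrum is not a single point. For nearly white data this amount is $(c+o(1))\log N$, although the rotation has $N(N-1)/2$ degrees of freedom. The matching upper bound for general spectra remains open, as do the case $\gamma\ge1$ and non-Gaussian data.

## Appendix A. Proof of Lemma 3

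*Comparison with the GOE.* Extend $U$ by $+\infty$ outside the cube. Write $U=U_0+\beta|x|^2/2$, where $\beta=c_0K$ and $U_0$ is convex and symmetric. Let $y$ have the law obtained by setting $U_0=0$. It is the spectrum of a rescaled Gaussian orthogonal ensemble (GOE). We claim that each gap of $x$ is stochastically smaller than the corresponding gap of $y$.

The Moreau envelopes of $U_0$ are convex and symmetric, have Lipschitz gradients, and increase to $U_0$ almost everywhere. The associated laws converge in total variation. So we may assume that $\nabla U_0$ is Lipschitz.

Consider the diffusion

$$dx_i=\sqrt2\,db_i+\Big(\sum_{j\ne i}\frac1{x_i-x_j}-\beta x_i-\partial_iU_0(x)\Big)dt .$$

Run the same equation for $y$ with $U_0=0$, using the same Brownian motions and starting point. The process $y$ has no collisions [13, Sec. 4.3], and by Girsanov's theorem neither has $x$. Both potentials are uniformly convex, so each process converges in law to its Gibbs measure.

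The drift of the $i$th gap of $x$ is $h_i(g)-(\partial_{i+1}U_0-\partial_iU_0)$, where

$$h_i(g)=\frac2{g_i}-\beta g_i-\sum_{j\ne i,i+1}\frac{g_i}{(x_{i+1}-x_j)(x_i-x_j)} .$$

The function $h_i$ is nondecreasing in each $g_k$ with $k\ne i$. Symmetry and convexity give $\partial_{i+1}U_0\ge\partial_iU_0$.

The noise cancels in $d=g(y)-g(x)$. By the mean value theorem, $\dot d\ge M(t)d$ componentwise, where $M(t)$ is continuous and has nonnegative off-diagonal entries. Since $d(0)=0$, it follows that $d(t)\ge0$. Letting $t\to\infty$ proves the claim.

*The GOE gaps.* Rescale by a constant so that the limit is the semicircle density $\rho_{sc}$ on $[-2,2]$. We use three facts.

1. The even-numbered points in the union of independent GOE spectra of sizes $K$ and $K+1$, with the same weight, form a spectrum of the Gaussian unitary ensemble (GUE) of size $K$ [19].
2. The GUE count $\mathcal N$ of an interval $(t,t')$ is a sum of independent Bernoulli variables [13, Sec. 4.2]. Its mean is $K\int_t^{t'}\rho_{sc}+O(1)$ [20].
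3. The excess of the GOE spectrum beyond $[-2,2]$ is $O(K^{-2/3})$ in every $L^p$ norm [21].

Let $P$ be the probability that $(t,t')\subset[-2,2]$ contains no GOE eigenvalue. By interlacing, the spectrum of size $K+1$ has at most one point there with probability at least $P$. Hence

$$P^2\le\Pr(\mathcal N\le1)\le2\,\mathbb E2^{-\mathcal N}\le2e^{-\mathbb E\mathcal N/2}.$$

Concavity of $\rho_{sc}$ then gives $P\le C\exp(-K(t'-t)\rho_{sc}(t)/8)$.

The $5/2$th power of the length of an interval is $\frac{15}4\iint_{t<t'}(t'-t)^{1/2}$, integrated over that interval. So the parts of the gaps inside $[-2,2]$ contribute at most

$$C\iint_{t<t'}(t'-t)^{1/2}e^{-K(t'-t)\rho_{sc}(t)/8}\,dt\,dt'\le CK^{-3/2}\int_{-2}^2\rho_{sc}^{-3/2}\le CK^{-3/2}.$$

The parts outside contribute $O(K^{-5/3})$ by the third fact. ∎

## Appendix B. Proof of Lemma 4

It suffices to treat a sequence of blocks with $\xi_T\to\xi\in\mathcal U$. Put $L=|T|$ and $\lambda=K\rho(\xi)$, and define

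$$t_i=\frac{i-\min T}L,\qquad z_i=\frac{\lambda(x_i-\xi_T)}L,\qquad F=\frac{\langle v_T,x\rangle}{\sqrt L}.$$

We must show that $\lambda^2\operatorname{Var}F\to(\log2)/\pi^2$.

By rigidity and ordering, the following holds outside an event of probability $O(K^{-4})$:

$$z_i=t_i+o(1)\ \text{ uniformly for bounded }t_i,\qquad |z_i|\ge c_0|t_i|\ \text{ for all }|t_i|\ge1. \tag{19}$$

Let $h=1_{(1/2,1)}-1_{(0,1/2)}$, and put

$$\mathcal E(w)=\frac12\iint\frac{(w(t)-w(t'))^2}{(t-t')^2}\,dt\,dt' .$$

This is half the squared $\dot H^{1/2}(\mathbb R)$ seminorm, for which $C_c^\infty$ is dense modulo constants. Plancherel's theorem gives

$$\sup_w\frac{(\int hw)^2}{\mathcal E(w)}=-\frac1{\pi^2}\iint h(t)h(t')\log|t-t'|\,dt\,dt'=\frac{\log2}{\pi^2}. \tag{20}$$

*Upper bound.* We have $\lambda^{-2}\mathcal L_x(w)=L^{-2}\sum_{i<j}w_{ij}^2/z_{ij}^2$. Take any sequence of configurations satisfying (19), and vectors $w$ with $\mathcal L_x(w)\le\lambda^2$. Subtract a constant so that $w$ has zero sum on $T$, and view $w$ as a step function with $w(t_i)=w_i$.

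By (19), these functions are bounded in $L^2(-R,R)$ for each $R$. Every weak limit $w_\infty$ satisfies, for all $R,\epsilon>0$,

$$\frac12\iint_{[-R,R]^2}\frac{(w_\infty(t)-w_\infty(t'))^2}{(|t-t'|+\epsilon)^2}\,dt\,dt'\le1 .$$

So $\mathcal E(w_\infty)\le1$, while $\langle\nabla F,w\rangle\to\int hw_\infty$ along the subsequence. When (19) fails, the supremum in (9) is still bounded by a constant. Thus (9) and (20) give $\limsup\lambda^2\operatorname{Var}F\le(\log2)/\pi^2$.

*Lower bound.* For $w\in C_c^\infty(\mathbb R)$ put $\zeta(t)=w(\lambda(t-\xi_T)/L)$. By (12) and (19),

$$\mathbb ES_\zeta=0,\qquad \mathbb E[FS_\zeta]\to\int hw .$$

Apply (12) to the function $S_\zeta$, and use $\mathbb ES_{\zeta\zeta'}=0$. Since $\psi$ is convex, this gives

$$\mathbb ES_\zeta^2=\mathbb E\Big[\nabla^2\Phi[\zeta,\zeta]+\sum_i\zeta_i'^2\Big]\le\mathbb E\Big[\mathcal L_x(\zeta)+K\sum_iV_K''(x_i)\zeta_i^2+\sum_i\zeta_i'^2\Big].$$

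Under (19), $\lambda^{-2}\mathcal L_x(\zeta)$ is a Riemann sum converging to $\mathcal E(w)$, because the indices with $|t_i|>R$ contribute $O(1/R)$. The other two terms are $O(KL)$ and $O(K^2/L)$, and both are $o(K^2)$. When (19) fails, the bracket is $O(K^4)$, which contributes $O(1)$ to the expectation.

Cauchy–Schwarz now gives $\liminf\lambda^2\operatorname{Var}F\ge(\int hw)^2/\mathcal E(w)$. Taking the supremum over $w$ and using (20) completes the proof. ∎

## References

[1] B. C. Geiger and G. Kubin, "Relative information loss in the PCA," arXiv:1204.0429, 2012.

[2] R. Linsker, "Self-organization in a perceptual network," *Computer*, vol. 21, 1988.

[3] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[4] T. W. Anderson, "Asymptotic theory for principal component analysis," *Ann. Math. Statist.*, vol. 34, 1963.

[5] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Relat. Fields*, vol. 151, 2011.

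[6] Z. Bao, X. Ding, J. Wang, and K. Wang, "Statistical inference for principal components of spiked covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[7] R. Monasson and D. Villamaina, "Estimating the principal components of correlation matrices from all their empirical eigenvectors," arXiv:1503.00287, 2015.

[8] J. Barbier and N. Macris, "Statistical limits of dictionary learning: random matrix theory and the spectral replica method," arXiv:2109.06610, 2021.

[9] J. Gustavsson, "Gaussian fluctuations of eigenvalues in the GUE," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 41, 2005.

[10] S. O'Rourke, "Gaussian fluctuations of eigenvalues in Wigner random matrices," *J. Stat. Phys.*, vol. 138, 2010.

[11] B. Collins, A. Guionnet, and E. Maurel-Segala, "Asymptotics of unitary and orthogonal matrix integrals," *Adv. Math.*, vol. 222, 2009.

[12] P. Bourgade, L. Erdős, and H.-T. Yau, "Universality of general β-ensembles," *Duke Math. J.*, vol. 163, 2014.

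[13] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[14] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[15] J. Alt, L. Erdős, and T. Krüger, "Local law for random Gram matrices," *Electron. J. Probab.*, vol. 22, 2017.

[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[18] W. Hachem, A. Hardy, and J. Najim, "Large complex correlated Wishart matrices: the Pearcey kernel and expansion at the hard edge," *Electron. J. Probab.*, vol. 21, 2016.

[19] P. J. Forrester and E. M. Rains, "Interrelationships between orthogonal, unitary and symplectic matrix ensembles," in *Random Matrix Models and Their Applications*, MSRI Publ. 40, 2001.

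[20] F. Götze and A. Tikhomirov, "The rate of convergence for spectra of GUE and LUE matrix ensembles," *Cent. Eur. J. Math.*, vol. 3, 2005.

[21] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, 2010.
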